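\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A Note on the Approximate Convexity of the Lov\'asz Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lov\'asz extension links submodularity to convexity. Ajayi, Lee, and Schaefer showed that this link is stable: if the marginal gains of an increasing set function on $n$ elements can grow by at most $D$, then its Lov\'asz extension is within $nD$ of its convex closure. Their proof constructs primal and dual solutions of a linear program. In this note, we prove their theorem directly from the definitions with one telescoping sum. We also correct its converse part, which is false as stated and holds with an extra factor of $2$. A second telescoping sum improves $nD$ to $nD/4$, which is attained for every even $n$.
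\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Approximate submodularity, Lov\'asz extension, convex closure}

\section{Introduction}

Many discrete optimization problems are tractable because they are convex problems in disguise. Submodular minimization is a leading example. For a ground set $\Omega$ with $n\ge1$ elements and a function $f:2^\Omega\to\mathbb{R}$, write $f(s\mid\cA)=f(\cA\cup\{s\})-f(\cA)$ for the marginal gain of $s$ at $\cA$. The function is \emph{submodular} if $f(s\mid\cB)\le f(s\mid\cA)$ whenever $\cA\subseteq\cB$ and $s\notin\cB$. Lov\'asz (1983) \cite{Lovasz} shows that this holds exactly when an easily evaluated extension of $f$ to the unit hypercube is convex. Ajayi et al.\ (2019) \cite[Theorem 2]{ALS} give a quantitative version, in which the defining inequalities may fail by an additive error $D[f]$, and they use it to derive valid inequalities for epigraphs. We give a short proof of their theorem.

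The original proof expresses the convex closure as a linear program with $2^n$ variables. It verifies a primal solution, verifies a dual solution by induction, and treats submodular functions as a separate case. Its converse part rests on two further lemmas, on homogeneity and additivity of the Lov\'asz extension. The closest other work is that of El Halabi and Jegelka (2020) \cite[Lemma 1]{EJ}, who obtain a multiplicative analog from a dual formula for the convex closure and the greedy argument of Edmonds (1970) \cite{Edmonds}. The additive upper bound can be recovered from their lemma by writing $f(\cS)=(f(\cS)+M|\cS|)-M|\cS|$ and letting $M\to\infty$.

For exactly submodular functions, there are also proofs by uncrossing an extremal distribution (see Dughmi (2009) \cite{Dughmi}) and by discretization and induction (Alfonsi (2015) \cite{Alfonsi}). One can reduce to this exact case by perturbing $f$, but the perturbation of Chierichetti et al.\ (2020) \cite{CDK} guarantees only an error of order $n^2D[f]$.

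Our proof needs no formula for the convex closure. By definition, an affine function that lies below $f$ at the vertices of the hypercube lies below the convex closure everywhere, so it is enough to write such a function down. This note makes three contributions:
\begin{itemize}
\item In Section \ref{sec:main}, we obtain the theorem of \cite{ALS}, with its converse corrected, without linear programming, auxiliary lemmas, or Lov\'asz's theorem.
\item In Section \ref{sec:sharp}, we choose a better affine function and reduce the bound on the distance to the convex closure by a factor of $4$.
\item In Section \ref{sec:examples}, we give a counterexample to the converse as stated in \cite{ALS}, and we show that the new constants are sharp.
\end{itemize}
The ingredients of our first proof are classical. For $D[f]=0$, the telescoping sum is the standard argument that greedy vectors are feasible, which goes back to Edmonds (1970) \cite{Edmonds} and Shapley (1971) \cite{Shapley}. The inequality that it yields for general $f$ is proved by induction in the appendix of \cite{ALS}. Testing convexity at a midpoint is also standard \cite{ALS,Dughmi,Lovasz}. The simplification is that these two steps and the definitions already suffice. To our knowledge, the bounds in Section \ref{sec:sharp} are new.

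\section{Approximate Submodularity and Extensions}

In this section, we fix the definitions, which agree with those of \cite{ALS}. Throughout, $f(\emptyset)=0$, and $x(\cS)\in\{0,1\}^n$ is the characteristic vector of $\cS\subseteq\Omega$.

\subsection{Measures of Violation}

\begin{definition}[\cite{ALS,KC}]
The \emph{marginal violation} of $f$ is
\[
D[f]=\max\{f(s\mid\cB)-f(s\mid\cA) : \cA\subseteq\cB\subseteq\Omega,\ s\in\Omega\}.
\]
\end{definition}

Taking $\cA=\cB=\emptyset$ shows that $D[f]\ge0$. In \cite{ALS}, the terms of this maximum are grouped by cardinality, and those with $\cA=\Omega$, which vanish, are left out. The value is the same.

\begin{definition}
A function $F:[0,1]^n\to\mathbb{R}$ is \emph{$\epsilon$-approximately convex} if $F(tx+(1-t)y)\le tF(x)+(1-t)F(y)+\epsilon$ for all $x,y\in[0,1]^n$ and $t\in[0,1]$.
\end{definition}

\subsection{Extensions of Set Functions}

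\begin{definition}
An \emph{underestimator} of $f$ is a function $G:[0,1]^n\to\mathbb{R}$ with $G(x(\cS))\le f(\cS)$ for all $\cS\subseteq\Omega$. The \emph{convex closure} $F^C$ is the largest convex underestimator of $f$, that is, the pointwise supremum of all of them.
\end{definition}

\begin{definition}
The \emph{Lov\'asz extension} $F^L$ interpolates $f$ linearly along chains. That is, for nested sets $\cC_k$ and weights $\lambda_k\ge0$ that sum to $1$,
\begin{equation}\label{eq:chain}
x=\sum_k\lambda_k\,x(\cC_k)\quad\Longrightarrow\quad F^L(x)=\sum_k\lambda_k f(\cC_k).
\end{equation}
\end{definition}

Each $x\in[0,1]^n$ has exactly one such representation, up to terms of weight zero: the weight of $\cC$ is the length of the set of $t\in(0,1]$ for which $\{s:x_s\ge t\}=\cC$.

Given a permutation $\pi$ of $\Omega$, let $\cP_s$ be the set of elements that precede $s$. The \emph{greedy vector} $\gamma$ of $\pi$ has entries $\gamma_s=f(s\mid\cP_s)$, and $\Gamma(f)$ is the set of all greedy vectors. For each prefix $\cC$ of $\pi$, including $\emptyset$ and $\Omega$, we have $\gamma^\top x(\cC)=f(\cC)$. Thus, \eqref{eq:chain} can be written in the familiar form
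\begin{equation}\label{eq:greedy}
F^L(x)=\gamma^\top x,
\end{equation}
where $\gamma$ is the greedy vector of any permutation that has all of the $\cC_k$ as prefixes.

\section{Approximate Convexity of the Lov\'asz Extension}

We now state the results and explain the idea behind each. Complete proofs are in Appendix \ref{app:proofs}.

\subsection{The Main Theorem}\label{sec:main}

\begin{theorem}[Ajayi et al.\ 2019 \cite{ALS}, with (iii) corrected]\label{thm:main}
Let $f:2^\Omega\to\mathbb{R}$ be increasing with $f(\emptyset)=0$.
\begin{enumerate}[label=(\roman*)]
\item For all $x\in[0,1]^n$,
\[
F^L(x)\le\max_{\gamma\in\Gamma(f)}\gamma^\top x\le F^C(x)+nD[f]\le F^L(x)+nD[f]\le\max_{\gamma\in\Gamma(f)}\gamma^\top x+nD[f].
\]
\item We have $F^C\le F^L\le F^C+nD[f]$, so $\|F^L-F^C\|_\infty\le nD[f]$, and $F^L$ is $nD[f]$-approximately convex.
\item If $F^L$ is $\epsilon$-approximately convex for some $\epsilon\ge0$, then $D[f]\le2\epsilon$.
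\end{enumerate}
\end{theorem}

Claims (i) and (ii) are exactly those of \cite{ALS}. Their substance is the second inequality in (i). To see it, build a set $\cS$ one element at a time, in the order that defines $\gamma$. Each element $s$ joins a subset of $\cP_s$, so it gains at least $\gamma_s-D[f]$. Therefore $\gamma^\top x-nD[f]$ is an affine underestimator of $f$, and it lies below $F^C$.

In \cite{ALS}, the conclusion of (iii) reads $D[f]\le\epsilon$. That statement is false (Example \ref{ex:converse}). The calculation given there establishes $D[f]\le2\epsilon$, and the factor $2$ is the best possible.

\subsection{Sharp Constants}\label{sec:sharp}

The argument above reaches $\cS$ from the empty set. Comparing $\cS$ with the sets of the chain in \eqref{eq:chain} gives a stronger result.

\begin{theorem}\label{thm:sharp}
Let $f:2^\Omega\to\mathbb{R}$ satisfy $f(\emptyset)=0$, and let $x\in[0,1]^n$.
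\begin{enumerate}[label=(\roman*)]
\item We have $0\le F^L(x)-F^C(x)\le D[f]\sum_{s\in\Omega}x_s(1-x_s)\le\frac n4D[f]$, and $F^L$ is $\frac n4D[f]$-approximately convex.
\item We have $\max_{\gamma\in\Gamma(f)}\gamma^\top x\le F^C(x)+\lfloor n/2\rfloor D[f]$.
\end{enumerate}
\end{theorem}

The proof replaces $\gamma_s$ with the smallest marginal gain of $s$ over the subsets of $\cP_s$. This one number bounds the gains at subsets of $\cP_s$ from below and, up to $D[f]$, the gains at supersets of $\cP_s$ from above. The resulting pointwise bound in (i) vanishes at the vertices of the hypercube, as the true gap does.

\subsection{Illustrative Examples}\label{sec:examples}

Our first example shows that the factor $2$ in Theorem \ref{thm:main}(iii) is necessary for every $n\ge2$.

\begin{example}\label{ex:converse}
Let $\Omega=\{1,\dots,n\}$, and let $f(\cS)=1$ if $\{1,2\}\subseteq\cS$ and $f(\cS)=0$ otherwise. All marginal gains are $0$ or $1$, and $f(1\mid\{2\})-f(1\mid\emptyset)=1$. Hence, $f$ is increasing and $D[f]=1$. The extension $F^L(x)=\min\{x_1,x_2\}$ lies between $L(x)-\frac12$ and $L(x)$, where $L(x)=\frac12(x_1+x_2)$ is linear. Thus, $F^L$ is $\epsilon$-approximately convex with $\epsilon=\frac12$, while $D[f]=2\epsilon$.
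\end{example}

Our second example shows that Theorem \ref{thm:sharp} is sharp, even among increasing functions.

\begin{example}
Let $n\ge2$, $m=\lfloor n/2\rfloor$, and $f(\cS)=\max\{0,|\cS|-m\}$. For $s\notin\cA$, the gain $f(s\mid\cA)$ is $0$ if $|\cA|<m$ and $1$ otherwise, so $D[f]=1$. Also, $F^C\ge0$ because $f\ge0$.

The point $x=\frac mn\,x(\Omega)$ is the average of the characteristic vectors of the $m$-element sets, on which $f$ vanishes. Hence, $F^C(x)=0$, whereas
\[
F^L(x)=\frac mn f(\Omega)=\frac{m(n-m)}{n}=\sum_{s\in\Omega}x_s(1-x_s).
\]
The pointwise bound in (i) is therefore attained. The gap is $\frac n4$ for even $n$ and $\frac n4-\frac1{4n}$ for odd $n$. For even $n$, the point $x$ is also the midpoint of the characteristic vectors of two complementary $m$-element sets, so $F^L$ is not $\epsilon$-approximately convex for any $\epsilon<\frac n4$.

Finally, let $\cS$ consist of the last $m$ elements of a permutation with greedy vector $\gamma$. Then $\gamma^\top x(\cS)=m$ and $F^C(x(\cS))=0$, so (ii) holds with equality at $x(\cS)$.
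\end{example}

\section{Conclusion}

Approximate submodularity bounds the distance between the Lov\'asz extension and the convex closure because a telescoping sum supplies affine underestimators. This gives a short proof of the theorem of Ajayi et al.\ \cite{ALS}, and a small refinement gives sharp constants. For an increasing function with $f(\emptyset)=0$, the least $\epsilon$ for which $F^L$ is $\epsilon$-approximately convex lies between $\frac12D[f]$ and $\frac n4D[f]$. Functions with $D[f]>0$ attain the lower bound for every $n\ge2$ and the upper bound for every even $n$.

\appendix
\section{Omitted Proofs}\label{app:proofs}

We abbreviate $D=D[f]$.

\bigskip
\noindent\textsc{Theorem \ref{thm:main}.} {\itshape Let $f$ be increasing with $f(\emptyset)=0$.
\begin{enumerate}[label=(\roman*)]
\item For all $x\in[0,1]^n$,
\[
F^L(x)\le\max_{\gamma\in\Gamma(f)}\gamma^\top x\le F^C(x)+nD\le F^L(x)+nD\le\max_{\gamma\in\Gamma(f)}\gamma^\top x+nD.
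\]
\item We have $F^C\le F^L\le F^C+nD$, so $\|F^L-F^C\|_\infty\le nD$, and $F^L$ is $nD$-approximately convex.
\item If $F^L$ is $\epsilon$-approximately convex for some $\epsilon\ge0$, then $D\le2\epsilon$.
\end{enumerate}}

\begin{proof}
(i) Let $\gamma$ be the greedy vector of a permutation $\pi$. Adding the elements of any $\cS\subseteq\Omega$ in the order $\pi$ gives
\begin{equation}\label{eq:telescope}
f(\cS)=\sum_{s\in\cS}f(s\mid\cS\cap\cP_s)\ge\sum_{s\in\cS}\big(f(s\mid\cP_s)-D\big)=\gamma^\top x(\cS)-|\cS|D.
\end{equation}
Thus, $\gamma^\top x-nD$ is an affine underestimator of $f$, so it is at most $F^C(x)$. This is the second inequality. The third is Jensen's inequality applied to \eqref{eq:chain}:
\[
F^C(x)\le\sum_k\lambda_kF^C(x(\cC_k))\le\sum_k\lambda_kf(\cC_k)=F^L(x).
\]
The first and fourth hold by \eqref{eq:greedy}.

(ii) By (i), $F^C\le F^L\le F^C+nD$. Because $F^C$ is convex, for all $x,y\in[0,1]^n$ and $t\in[0,1]$,
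\begin{equation}\label{eq:sandwich}
F^L(tx+(1-t)y)-nD\le tF^C(x)+(1-t)F^C(y)\le tF^L(x)+(1-t)F^L(y).
\end{equation}

(iii) Let $\cA\subseteq\cB$. If $s\in\cB$, then $f(s\mid\cB)-f(s\mid\cA)=-f(s\mid\cA)\le0$. If $s\notin\cB$, then the midpoint $z$ of $x(\cA\cup\{s\})$ and $x(\cB)$ is also the midpoint of $x(\cA)$ and $x(\cB\cup\{s\})$. The last two sets are nested, so \eqref{eq:chain} and approximate convexity give
\[
\tfrac12\big(f(\cA)+f(\cB\cup\{s\})\big)=F^L(z)\le\tfrac12\big(f(\cA\cup\{s\})+f(\cB)\big)+\epsilon.
\]
That is, $f(s\mid\cB)-f(s\mid\cA)\le2\epsilon$.
\end{proof}

\bigskip
\noindent\textsc{Theorem \ref{thm:sharp}.} {\itshape Let $f(\emptyset)=0$, and let $x\in[0,1]^n$.
\begin{enumerate}[label=(\roman*)]
\item We have $0\le F^L(x)-F^C(x)\le D\sum_{s\in\Omega}x_s(1-x_s)\le\frac n4D$, and $F^L$ is $\frac n4D$-approximately convex.
\item We have $\max_{\gamma\in\Gamma(f)}\gamma^\top x\le F^C(x)+\lfloor n/2\rfloor D$.
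\end{enumerate}}

\begin{proof}
The preceding proof used monotonicity only in (iii), so \eqref{eq:telescope} and $F^C\le F^L$ still hold.

(i) Write $x$ as in \eqref{eq:chain}, and fix a permutation $\pi$ that has all of the $\cC_k$ as prefixes. Let $a_s=\min_{\cA\subseteq\cP_s}f(s\mid\cA)$. Any superset of $\cP_s$ contains the minimizing set, so
\begin{equation}\label{eq:separate}
f(s\mid\cA)\ge a_s\quad\text{and}\quad f(s\mid\cB)\le a_s+D\qquad\text{whenever }\cA\subseteq\cP_s\subseteq\cB.
\end{equation}
Let $\cS\subseteq\Omega$, and let $\cT$ be a prefix of $\pi$. Then $\cT\subseteq\cP_s$ for $s\notin\cT$, and $\cP_s\subseteq\cT$ for $s\in\cT$. Building each of $\cS$ and $\cT$ from $\cS\cap\cT$ in the order $\pi$ therefore gives
\begin{equation}\label{eq:two}
f(\cS)-f(\cT)=\sum_{s\in\cS\setminus\cT}f(s\mid\cS\cap\cP_s)-\sum_{s\in\cT\setminus\cS}f\big(s\mid(\cS\cap\cT)\cup\cP_s\big).
\end{equation}
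By \eqref{eq:separate},
\[
f(\cS)\ge f(\cT)+a^\top\big(x(\cS)-x(\cT)\big)-D\sum_{s\in\Omega}x(\cT)_s\big(1-x(\cS)_s\big).
\]
Averaging over $\cT=\cC_k$ with weights $\lambda_k$ shows that the affine function
\[
G(y)=F^L(x)+a^\top(y-x)-D\sum_{s\in\Omega}x_s(1-y_s)
\]
is an underestimator of $f$. Hence, $F^C(x)\ge G(x)=F^L(x)-D\sum_{s}x_s(1-x_s)$. Each term $x_s(1-x_s)$ is at most $\frac14$, and approximate convexity follows as in \eqref{eq:sandwich}, with $\frac n4D$ in place of $nD$.

(ii) Let $\gamma$ be the greedy vector of any permutation $\pi$. Identity \eqref{eq:two} holds for every permutation and each of its prefixes. Taking $\cT=\Omega$ gives
\[
f(\cS)=f(\Omega)-\sum_{s\notin\cS}f(s\mid\cS\cup\cP_s)\ge f(\Omega)-\sum_{s\notin\cS}(\gamma_s+D)=\gamma^\top x(\cS)-(n-|\cS|)D.
\]
Because $\min\{|\cS|,n-|\cS|\}\le\lfloor n/2\rfloor$, this inequality and \eqref{eq:telescope} show that $\gamma^\top x-\lfloor n/2\rfloor D$ is an affine underestimator of $f$. It is therefore at most $F^C(x)$.
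\end{proof}

\end{document}
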